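# Characterizing the Cost of Influence Functions on Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Influence functions for Simple Graph Convolution (SGC) estimate the effect of removing an edge or a node without retraining, but each removal requires a new propagation. We determine how much of this work can be shared in the worst case, for two-class SGC of fixed depth without an intercept. No complexity hypothesis is assumed.

At every depth $k\ge2$ and for every $\delta>0$, a message-passing algorithm needs $\Omega(m^{1-\delta})$ rounds times message bits, on graphs with $m$ edges, to find even one edge whose removal raises the validation loss. This nearly matches the edge-by-edge procedure, whereas the gradient with respect to all edge weights takes $2k$ rounds. The bound holds with two features and for both estimated and actual influence. It holds even if some edge is promised to have influence $m^{-O(1/\delta)}$ under unit regularization, or constant influence under regularization $m^{-2}$.

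For computing all estimates to a sufficiently small inverse-polynomial error, the same bound holds for nodes at every depth, and the cost for edges at depth one is $\tilde\Theta(\sqrt m)$. For unrestricted algorithms with fixed feature dimension and unit regularization, computing all edge estimates to such accuracy has exactly the exponent of integer matrix multiplication, measured in the number of nodes.

## 1 Introduction

Much of the appeal of influence functions lies in their cost. For independent samples, one Hessian solve and one pass over the data score every training point (Koh and Liang, 2017). Chen et al. (2022) carried the method to graphs. Their estimator for SGC (Wu et al., 2019) recomputes the node representations after a removal and applies the inverse Hessian to the resulting change of gradient. They use it to prune harmful edges and to guide attacks. Both uses begin by scoring every edge.

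This step is no longer a single pass. One removal can alter most representations, so scoring $m$ edges takes time of order $m^2$ in the worst case. Chen et al. measure a speedup of only 15 to 25 over retraining, and they sample node pairs instead of scoring every possible insertion. Later estimators also form a separate gradient difference for each edit (Wu et al., 2023; Heo et al., 2025). Backpropagation, in contrast, returns the derivatives with respect to all edge weights for the price of one evaluation. This leads to our question:

> *Can the influences of all removals be computed together, as the derivatives can, or must nearly one propagation be spent on each?*

We answer it by constructing graphs on which the influence of an edge counts the boxes that contain a given point. The construction uses two features and two propagation steps. When the count is zero, both the estimated and the retrained validation loss are exactly unchanged. We make three contributions, all for fixed depth and in the worst case.

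- **An unconditional lower bound for message passing.** At depth $k\ge2$, finding one edge of positive influence costs $\Omega(m^{1-1/C})$ rounds times bits for every odd $C\ge3$. This holds even if some edge has influence of order $(m\sqrt\lambda)^{-C}$, where $\lambda\in[m^{-2},1]$ is the regularization strength (Theorem 4.1). The procedure of Chen et al. costs $O(m\log m)$, so its exponent is optimal in this model.
- **The dependence on depth.** For $\lambda=1$ and sufficiently small inverse-polynomial error, scoring all nodes obeys the same bound already at depth one. Scoring all edges at depth one costs $\sqrt m$ up to a logarithmic factor (Theorems 4.2 and 4.3).
- **Unrestricted algorithms.** In the same regime and in fixed dimension, scoring all removals or all insertions of edges is equivalent to integer matrix multiplication (Theorem 5.1). On sparse graphs at depth $k\ge2$, finding an edge of large influence under weak regularization is at least as hard as Orthogonal Vectors (Theorem 5.2).

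## 2 Preliminaries

**Simple Graph Convolution.** Let $G=(V,E)$ be a simple undirected graph with $n$ nodes and $m$ edges. Degrees $d_v$ include a self-loop. Put $\mathbf S=\tilde{\mathbf D}^{-1/2}(\mathbf A+\mathbf I)\tilde{\mathbf D}^{-1/2}$ with $\tilde{\mathbf D}=\mathrm{diag}(d_v)$, so that $\|\mathbf S\|_2\le1$. Features $\mathbf x_v\in\mathbb R^D$ satisfy $\|\mathbf x_v\|\le1$, and $\mathbf z_v$ is row $v$ of $\mathbf S^k\mathbf X$. Given $N$ training nodes with labels $y_v=\pm1$, the trained parameter $\hat\theta$ minimizes

$$F(\theta)=\frac1N\sum_{v\in V_{\rm train}}\ell(y_v\theta^\top\mathbf z_v)+\frac\lambda2\|\theta\|^2,\qquad \ell(t)=\log(1+e^{-t}).$$

Appendix B discusses the intercept and the softmax parametrization.

**Influence Functions.** An *edit* removes an edge, inserts an edge, or removes a node. Primes denote quantities after the edit, and $\hat\theta'$ minimizes $F'$. Let $\mathbf H=\nabla^2F(\hat\theta)$, and let $f$ be the mean validation loss. The estimated influence of Chen et al., with the factor $1/N$ made explicit, and the actual influence are

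$$\iota=-\nabla f(\hat\theta)^\top\mathbf H^{-1}\nabla F'(\hat\theta),\qquad \iota^*=f(\hat\theta')-f(\hat\theta).\tag{1}$$

Here $f$ uses the original representations. In our hard instances the validation node is isolated, so this choice does not matter.

**Message Passing.** Each node holds a state $h_v$ of unrestricted size. It starts with an $O(\log m)$-bit identifier and its own feature, label, role and degree. It also receives shared random bits and the global quantities $n,m,N,\lambda,\hat\theta,\mathbf H,\nabla f(\hat\theta)$. A round performs

$$h_v\leftarrow\mathrm{Upd}\Big(h_v,\ \bigoplus_{u\sim v}\mathrm{Msg}(h_v,h_u),\ \bigoplus_{u\in V}\mathrm{Pool}(h_u)\Big).$$

The functions Msg and Pool return $W$ bits, and $\oplus$ is an associative and commutative operation on $W$-bit strings with an identity. All these functions are otherwise arbitrary and may change between rounds. After $K$ rounds, each node outputs a function of its state, and each edge outputs a function of the states of its endpoints. The *cost* is $KW$. Outputs must be simultaneously correct with probability at least $2/3$.

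The model covers fixed-point forward and backward propagation, batches of random probes, and graph networks with sum or max aggregation and global pooling. An implementation that processes every edge in every round handles $\Theta(mKW)$ message bits.

**Additional Notations.** We write $[q]=\{1,\dots,q\}$. Numerical inputs are rationals with logarithmically many bits, and $n=O(m)$ except in Theorem 5.1. The letter $c$ denotes positive constants that may depend on the depth $k$ and on the integer $C$ introduced below.

An algorithm *finds an influential edge at level $\gamma$* if it meets the following requirement. Whenever some edge has $\min(\iota,\iota^*)\ge\gamma$, the algorithm marks at least one edge, and every marked edge has $\max(\iota,\iota^*)>0$. This task is no harder than computing either influence for all edges with error below $\gamma/2$. It is also no harder than finding an edge whose influence is within any factor of the largest.

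## 3 Encoding Counts in the Influence of Graph Elements

### 3.1 The Core Graph

Fix $C\ge2$ and a finite alphabet $\Sigma$. A *point* is an element of $\Sigma^C$. A *box* is a product $B=B_1\times\dots\times B_C$ whose sides $B_j\subseteq\Sigma$ have a common size $\sigma$. Given a list of boxes, let $\nu(a)$ be the number that contain the point $a$. Put

$$\beta=\sqrt\lambda\le1,\qquad d=C\sigma+1,\qquad\rho=\beta d^{-k}.$$

Features lie in $\mathbb R^2$ and are zero unless specified. The *core* has three kinds of nodes.

- **Hubs.** For each $j\in[C]$ and $s\in\Sigma$ there are two unlabeled nodes, a *live* hub $(j,s)$ and a *dummy* hub.
- **Receivers.** For each box $B$ and each $T\subseteq[C]$ there is a training node $(B,T)$ with label $y=(-1)^{|T|}$ and feature $(0,\beta y)$. For every $j$ and every $s\in B_j$, it is adjacent to the live hub $(j,s)$ if $j\in T$, and to the corresponding dummy hub otherwise. Its degree is $d$. Let $R$ be the number of receivers.
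- **Isolated nodes.** There are $R$ training *anchors* with feature $(\beta,0)$ and label $+1$, and $R$ training *balancers* with feature $(0,\rho)$ and label $-1$. Thus $N=3R$. The only validation node has feature $(0,1)$ and label $+1$.

We will add further unlabeled nodes, and edges between unlabeled nodes. Every unlabeled node has second feature zero.

Finally we equalize the hub degrees with two pools of $L$ featureless *fillers*, where $L$ is large enough. Each hub is joined to the first pool until exactly $L$ of its neighbors are receivers or first-pool fillers. It is then joined to the second pool until it has exactly $L$ other neighbors. Every hub has degree $\Delta=2L+1$.

The receivers of one box will evaluate a mixed finite difference. Define

$$\varphi(t)=\tfrac12\tanh(t/2),\qquad\Phi(\mathbf s)=\sum_{T\subseteq[C]}(-1)^{|T|}\varphi\Big(\sum_{j\in T}s_j\Big).$$

**Lemma 3.1.** *The function $\Phi$ is odd. For odd $C$ there is a rational $r\in(0,1]$ such that $|\Phi(\mathbf s)|\ge c\prod_j|s_j|$ whenever $\|\mathbf s\|_1\le r$. For $C=2$ we have $|\Phi(s,s)|\ge c|s|^3$ whenever $|s|\le1$, and we put $r=1$.*

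Consider an edit that removes or inserts an edge between unlabeled nodes, or removes an unlabeled node other than a hub. Call it an *$(a,\tau)$-edit*, for $a\in\Sigma^C$ and $\tau\in\mathbb R^C$, if afterwards every receiver has first coordinate

$$z'_{(B,T),1}=\sum_{j\in T:\ a_j\in B_j}\tau_j.\tag{2}$$

**Lemma 3.2.** *Suppose that every receiver has first coordinate zero before the edit, and let $J=[1/(20\beta),1/\beta]$. Then $\hat\theta=(\hat t,0)$ with $\hat t\in J$, and $\lambda\le H_{22}\le2\lambda$. The quantities $\hat\theta$, $\mathbf H$ and $\nabla f(\hat\theta)$ depend only on $\beta$ and $\rho$. Every $(a,\tau)$-edit satisfies*

$$\iota=\frac{\rho\,\Phi(\hat t\tau)}{2NH_{22}}\ \nu(a).\tag{3}$$

*If $\nu(a)=0$, then $\iota^*=0$ as well. If $\nu(a)\ge1$, $\|\tau\|_1\le\beta/4$, and $\Phi(t\tau)\ge\phi>0$ for all $t\in J$, then $\min(\iota,\iota^*)\ge\rho\phi/(4N\lambda)$.*

### 3.2 Edge Removal

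A *tail of length $l$* is a path of $l$ new nodes hanging from a given node. Its *end* is the last node of the path, or the given node if $l=0$. If the given node has degree $p$, the walk from the end straight through that node to another neighbor $u$ has weight $\kappa_l(p)/\sqrt{d_u}$ in $\mathbf S^{l+1}$, where

$$\kappa_0(p)=p^{-1/2},\qquad\kappa_l(p)=2^{-1/2}3^{1-l}p^{-1}\quad(l\ge1).$$

Let $k\ge2$, let $C\ge3$ be odd, and take a list of points. For each point $a$ add two *roots* $a^+$ and $a^-$, both adjacent to the live hubs $(j,a_j)$ for all $j\in[C]$. Give $a^\pm$ a tail of length $k-2$ whose end has feature $(\pm\xi,0)$, where

$$\xi=\frac r{4C}\min\{1,\beta\Delta\lfloor\sqrt d\rfloor\}.$$

A root together with its tail and its hub edges is an *arm*. The two arms of a point cancel until an edge of one of them is removed.

**Proposition 3.3.** *Assume $\Delta-1>kd^{k+1}$.*

1. *Every edge with $\max(\iota,\iota^*)>0$ lies in an arm of a point $a$ with $\nu(a)\ge1$.*
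2. *If a listed point has $\nu(a)\ge1$, then an edge in one of its arms satisfies*
$$\min(\iota,\iota^*)\ge\frac{c}{N\beta d^k}\min\Big\{1,\frac1{\beta\Delta\sqrt d}\Big\}^C.\tag{4}$$

The first assertion covers every edge of the graph. This is what makes finding a single influential edge hard.

### 3.3 Node Removal and Edits between Hubs

A second construction works at every depth $k\ge1$. Start with boxes over an alphabet $\Sigma_0$. Use $\Sigma=\Sigma_0\times\{+,-\}$ and replace each side $B_j$ by $B_j\times\{+,-\}$. Write $u^\pm_{j,s}$ for the two live hubs that arise from $(j,s)$. Give $u_{j,s}^\pm$ a tail of length $k-1$ whose end has feature $(\pm\xi,0)$, with $\xi=r/(4C)$. We may also add edges between hubs, and featureless nodes adjacent to hubs. We call this the *twin graph*.

**Proposition 3.4.** *In the twin graph every receiver has first coordinate zero. Fix $a\in\Sigma_0^C$ and a sign. Suppose an edit leaves tails and labeled nodes untouched, changes the degrees of the hubs $u^\pm_{j,a_j}$, $j\in[C]$, from $\Delta$ to a common value $\Delta'\in\{\Delta-1,\Delta+1\}$, and changes no other hub degree. Then (2) holds with*

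$$\tau_j=\pm\frac{\xi\,(\kappa_{k-1}(\Delta')-\kappa_{k-1}(\Delta))}{\sqrt d},\qquad\frac{c}{\Delta^2\sqrt d}\le|\tau_j|\le\xi.$$

*Proof.* Nodes with nonzero first feature are at distance at least $k$ from the receivers. A contributing walk therefore runs straight along a tail to its hub $u$ and then to an adjacent receiver. Its weight is $\kappa_{k-1}(d_u)/\sqrt d$. A receiver is adjacent to both twins or to neither, so twins of equal degree cancel. The twins of unequal degree leave the stated $\tau_j$, and the bounds follow from the formulas for $\kappa$. ∎

## 4 Theoretical Lower Bounds for Message Passing

**Theorem 4.1.** *Fix $k\ge2$ and an odd $C\ge3$. There is $c>0$ such that the following holds for all large $m$ and all $\lambda=\beta^2$ with $\beta\in[1/m,1]$ an $O(\log m)$-bit rational. Every message-passing algorithm that finds an influential edge at level*

$$c\,(m\sqrt\lambda)^{-C}$$

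*on graphs with $m$ edges and $D=2$ has cost at least $c\,m^{1-1/C}$.*

*Proof sketch.* Two players hold subsets of $[q]^C$. One encodes her set as arms, and the other encodes his as boxes with one point each. The graph has $\Theta(q^C)$ edges, and its two halves meet in $O(q)$ hubs. The players can thus simulate a round with $O(qW)$ bits. By Proposition 3.3, an influential edge reveals a common element, and deciding whether one exists takes $\Omega(q^C)$ bits. Appendix A contains the full proofs of this and the following theorems. ∎

**Theorem 4.2.** *Fix $k\ge1$ and an odd $C\ge3$, and let $D=2$ and $\lambda=1$. Computing $\iota$, or computing $\iota^*$, for all node removals with additive error $m^{-2C}$ has message-passing cost $\Omega(m^{1-1/C})$.*

**Theorem 4.3.** *Let $k=1$. For $D=2$ and $\lambda=1$, computing $\iota$, or computing $\iota^*$, for all edge removals with additive error $m^{-5}$ has message-passing cost $\Omega(\sqrt m)$. For any fixed $D$ and $\alpha$ and any $\lambda\ge m^{-\alpha}$, all values $\iota$ can be computed with error $m^{-\alpha}$ at cost $O(\sqrt m\log m)$.*

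**Remark 4.4.** We draw four conclusions.

**(1)** The exponent at depth $k\ge2$ is optimal. Evaluating (1) edge by edge takes $O(k)$ rounds of $O(\log m)$ bits per edge. Announcing the whole input through pooling also costs $O(m\log m)$, and it determines $\iota^*$. In this model, the estimator therefore saves no fixed power of $m$ over retraining.

**(2)** The cost comes from removing an edge completely. If the removal in (1) is replaced by the derivative in the edge weight, reverse-mode differentiation scores all edges with $k$ forward and $k$ backward rounds.

**(3)** Theorem 4.1 also applies to pruning, where one seeks an edge of negative influence. Flipping the validation label reverses the signs of $\iota$ and $\iota^*$. The level changes only by a constant factor, since $\ell(0)-\ell(s)\ge\min\{s,1\}/4$ for $s\ge0$.

**(4)** The hard graphs have hubs of large degree. Their level is a constant when $\lambda=m^{-2}$, but only an inverse power of $m$ when $\lambda=1$. The theorems do not exclude fast coarse approximations under strong regularization, or fast algorithms on typical graphs.

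## 5 Algorithms with Unrestricted Access to the Graph

We now allow arbitrary randomized algorithms on a word RAM. Let $\omega_0$ be the infimum of the exponents for multiplying two $n\times n$ zero-one matrices over the integers in this model. Then $2\le\omega_0\le\omega$, where $\omega$ is the algebraic exponent of matrix multiplication. A recent preprint gives $\omega\le9/4$ (OpenAI, 2026a).

**Theorem 5.1.** *Fix $k\ge1$.*

1. *For fixed $D$, $\lambda>0$, $\alpha$ and $\varepsilon>0$, the estimates $\iota$ for all edge removals and all edge insertions can be computed with additive error $n^{-\alpha}$ in time $O(n^{\omega_0+\varepsilon})$.*
2. *There is a constant $\alpha$ such that, for $D=2$ and $\lambda=1$, no algorithm attains error $n^{-\alpha}$ with an exponent below $\omega_0$. This holds for all removals alone, and for all insertions alone.*

On dense graphs, direct evaluation takes time of order $n^4$, and low-rank updates alone reduce this to $n^3$. Theorem 5.1 identifies the limit of such improvements.

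For sparse graphs we give a reduction. The Orthogonal Vectors problem asks whether two lists of $M$ zero-one vectors contain an orthogonal pair, one from each list. The usual evidence for its quadratic hardness was the Strong Exponential Time Hypothesis (Williams, 2005), whose refutation was announced in 2026 (OpenAI, 2026b). We therefore state only the implication.

**Theorem 5.2.** *Fix $k\ge2$ and $\delta\in(0,1]$. Suppose that an influential edge at level $1$ can be found in time $O(m^{2-\delta})$ whenever $D=2$ and $\lambda\ge m^{-3}$. Then, for every constant $\alpha$, Orthogonal Vectors in dimension $\alpha\log M$ can be solved in time $O(M^{2-\delta/2})$.*

## 6 Related Works

**Influence Functions on Graphs.** The estimator (1) is due to Chen et al. (2022). Wu et al. (2023) and Heo et al. (2025) extend it to other networks. Chien et al. (2022) analyze a related Newton update for unlearning, and Yi and Wei (2025) accelerate that update by maintaining approximate representations. These works supply algorithms and approximation guarantees. We know of no earlier lower bound on the cost of evaluating these influences. The cheapness of gradients is classical (Baur and Strassen, 1983).

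**Limits of Message Passing.** Simulating a network across a small cut is a standard method in distributed computing (Frischknecht et al., 2012). Loukas (2020) transferred such bounds to the depth and width of graph networks. Our hubs encode an index by its digits, as in the bit gadget of Abboud et al. (2016). The new ingredient is the cancellation in Section 3, which makes a two-feature logistic regression compute the conjunction of the digits while no other edge acquires positive influence. Our depth-one algorithm uses the degree ordering familiar from triangle listing (Chiba and Nishizeki, 1985).

**Fine-Grained Complexity of Learning.** Backurs et al. (2017) reduce Orthogonal Vectors to training and gradient problems in superlogarithmic dimension. Our models have two parameters and are easy to train, so the difficulty lies in the family of edited graphs. The upper bound in Theorem 5.1 combines two known tools. One is polynomial approximation followed by factorization, used for attention by Alman and Song (2023). The other is the rank-four form of an edge update, used for dynamic propagation by Banihashem et al. (2026).

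## 7 Conclusions

At inverse-polynomial accuracy, the influences of all graph elements cannot be computed as cheaply as a gradient by message passing. The worst-case cost for edges has exponent $1/2$ at depth one and exponent $1$ from depth two on, so the edge-by-edge procedure of Chen et al. is essentially optimal there. Unrestricted algorithms can do better on dense graphs, and their limit is matrix multiplication. The exact trade-off between cost and coarse accuracy remains open.

## Appendix A: Proofs

### A.1 Proof of Lemma 3.1

Since $\varphi$ is odd, so is $\Phi$. Applying the fundamental theorem of calculus in each coordinate gives

$$\Phi(\mathbf s)=(-1)^C\prod_js_j\int_{[0,1]^C}\varphi^{(C)}(\mathbf u^\top\mathbf s)\,d\mathbf u.$$

All odd derivatives of $\tanh$ are nonzero at the origin, since up to sign they are the tangent numbers. For odd $C$, choose $r$ so that $|\varphi^{(C)}|\ge|\varphi^{(C)}(0)|/2$ on $[-r,r]$. For $C=2$, put $u=\tanh(s/2)$. Then $\Phi(s,s)=\varphi(2s)-2\varphi(s)=-u^3/(1+u^2)$. ∎

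### A.2 Proof of Lemma 3.2

**The second coordinate.** Let $\mathbf y$ be the vector of receiver labels, extended by zero. The receivers of a box that are adjacent to a given hub correspond to all $T$ containing $j$, to all $T$ avoiding $j$, or to no $T$. As $C\ge2$, their labels sum to zero.

All receivers have degree $d$ and are adjacent only to hubs. Hence $\mathbf S\mathbf y=\mathbf y/d$, whatever the rest of the graph is. Each receiver $w$ therefore has $z_{w,2}=\rho y_w$, both before and after an $(a,\tau)$-edit.

**The gradient on the first axis.** We have $\ell(yt)=\log(2\cosh(t/2))-yt/2$, and its derivative in $t$ is $\varphi(t)-y/2$. Consider any edit that keeps the labeled nodes and leaves the anchors, balancers and validation node isolated. Define $g(t)=\partial_2F'(t,0)$. The anchors contribute nothing to $g$, and the balancers contribute $R\rho/(2N)$. Summing over the receivers $w$,

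$$g(t)=\frac1N\sum_w\varphi(tz'_{w,1})\,z'_{w,2}-\frac1{2N}\Big(\sum_wy_wz'_{w,2}-R\rho\Big).\tag{5}$$

Without an edit, $g$ vanishes identically. Thus $\hat\theta=(\hat t,0)$, where $\hat t$ minimizes $\frac13\ell(\beta t)+\frac\lambda2t^2$. No training representation has two nonzero coordinates, so $\mathbf H$ is diagonal. Its entries are

$$H_{11}=\lambda+\tfrac13\beta^2\ell''(\beta\hat t),\qquad H_{22}=\lambda+\rho^2/6\le2\lambda.$$

Since $f(\theta)=\ell(\theta_2)$, we have $\nabla f(\hat\theta)=(0,-1/2)$, and therefore

$$\iota=g(\hat t)/(2H_{22}).\tag{6}$$

**Retraining.** Let $t'$ minimize $F'(t,0)$, and put $P(s)=\min_tF'(t,s)$. The function $P$ is smooth and strictly convex. It is minimized at $\hat\theta'_2$ and has derivative $g(t')$ at zero. So $\hat\theta'_2$ has the sign opposite to $g(t')$. As $\ell$ is decreasing,

$$\mathrm{sign}\,\iota^*=\mathrm{sign}\,g(t').\tag{7}$$

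**An $(a,\tau)$-edit.** The bracket in (5) vanishes. If $a_j\notin B_j$ for some $j$, the receivers $(B,T)$ and $(B,T\triangle\{j\})$ have equal first coordinates and opposite second coordinates, so their terms cancel. Each box that contains $a$ contributes $\rho\Phi(t\tau)/N$. Hence

$$g(t)=\frac\rho N\,\nu(a)\,\Phi(t\tau).$$

With (6) and (7), this proves (3) and the assertion for $\nu(a)=0$.

Now suppose $\|\tau\|_1\le\beta/4$. Since $|\ell'|\le1$,

$$\frac{\partial_1F'(t,0)}\beta=\beta t-\frac1{3(1+e^{\beta t})}+e(t),\qquad|e(t)|\le\frac1{12}.$$

This is negative at $\beta t=1/20$ and positive at $\beta t=1$, so $t'\in J$. The case $\tau=0$ gives $\hat t\in J$.

Under the last hypothesis of the lemma, both $g(\hat t)$ and $g(t')$ are at least $\rho\phi/N$. Equation (6) gives the bound on $\iota$. Moreover, the second derivative of $P$ is at most $\sup\partial_{22}F'\le\lambda+\rho^2/6\le2\lambda$. Thus $-\hat\theta_2'\ge g(t')/(2\lambda)$, and convexity of $\ell$ gives $\iota^*\ge-\hat\theta_2'/2\ge g(t')/(4\lambda)$. ∎

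### A.3 Proof of Proposition 3.3

Exchanging the two arms of every point is an automorphism that fixes the receivers and negates the first feature on the arms. So every receiver has first coordinate zero. This remains true after removing any edge outside the arms. We treat three kinds of edges.

**Edges in an arm of $a$.** The end of each tail is at distance at least $k$ from the receivers. A contributing walk therefore follows the tail to the root, steps to a live hub $u$, and steps to a receiver.

The two arms of any other point cancel at each hub. The arms of $a$ meet only the hubs $(j,a_j)$. Their net contribution $\tau_j$ through that hub is the same for every adjacent receiver, since all receivers have degree $d$. So the removal is an $(a,\tau)$-edit, and $\iota=\iota^*=0$ if $\nu(a)=0$.

Suppose $\nu(a)\ge1$. Write $\kappa=\kappa_{k-2}$, and let $p\in\{C+1,C+2\}$ be the degree of a root. A walk through the hub $u$ has weight $\kappa(p)/(d_u\sqrt d)$. Removing the edge between $a^+$ and $(1,a_1)$ gives

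$$\tau_1=-\frac{\xi\kappa(p)}{(\Delta-1)\sqrt d},\qquad\tau_j=\frac{\xi(\kappa(p-1)-\kappa(p))}{\Delta\sqrt d}\quad(j\ge2).$$

Removing the corresponding edge at $a^-$ gives $-\tau$. Since $\kappa(p)\le1/2$, each $|\tau_j|$ lies between $c\xi/(\Delta\sqrt d)$ and $\xi/(\Delta\sqrt d)$. By the choice of $\xi$,

$$\|\tau\|_1\le\frac{r\beta}4,\qquad\frac{|\tau_j|}\beta\ge c\min\Big\{1,\frac1{\beta\Delta\sqrt d}\Big\}.$$

Lemma 3.1 shows that $|\Phi(t\tau)|\ge c\prod_j(|\tau_j|/\beta)$ on $J$. In particular $\Phi(t\tau)$ has constant sign there. As $\Phi$ is odd, the sign is positive for one of the two edges. Lemma 3.2 now gives (4).

**An edge between a hub and a receiver $w_0$.** The first coordinates remain zero, so (5) becomes

$$g(t)=-\frac\beta{2N}\big(\mathbf y^\top\mathbf S'^k\mathbf y-Rd^{-k}\big).$$

We show that the bracket is positive. Define $\mathbf y^{(i)}$ by $y^{(i)}_w=y_w(d_w')^{-i}$ on receivers and zero elsewhere. Then

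$$\mathbf S'\mathbf y^{(i)}=\mathbf y^{(i+1)}+\mathbf h^{(i)},$$

where $\mathbf h^{(i)}$ is supported on hubs.

The labels around each hub originally sum to zero. So $\mathbf h^{(i)}$ is nonzero only at the $d-1$ original neighbors of $w_0$. At the endpoint of the removed edge its absolute value is $d^{-i-1/2}/\sqrt{\Delta-1}$. At each of the others it is $((d-1)^{-i-1/2}-d^{-i-1/2})/\sqrt\Delta$. Hence $\|\mathbf h^{(i)}\|^2\le1/(\Delta-1)$.

Iterating gives $\mathbf S'^i\mathbf y=\mathbf y^{(i)}+\sum_{l<i}\mathbf S'^{\,i-1-l}\mathbf h^{(l)}$, and so $\|\mathbf S'^i\mathbf y-\mathbf y^{(i)}\|\le i/\sqrt{\Delta-1}$. Every $\mathbf y^{(i)}$ is orthogonal to every $\mathbf h^{(l)}$. Therefore

$$\begin{aligned}
\mathbf y^\top\mathbf S'^k\mathbf y&=\mathbf y^\top\mathbf y^{(k)}+\sum_{l<k}\big\langle\mathbf S'^{\,k-1-l}\mathbf y-\mathbf y^{(k-1-l)},\mathbf h^{(l)}\big\rangle\\
&\ge(R-1)d^{-k}+(d-1)^{-k}-\frac{k^2}{\Delta-1}\\
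&\ge Rd^{-k}+kd^{-k-1}-\frac{k^2}{\Delta-1}>Rd^{-k}.
\end{aligned}$$

Thus $g<0$ everywhere. By (6) and (7), both influences are negative.

**All other edges.** The first coordinates of the receivers remain zero, and $\mathbf S'\mathbf y=\mathbf y/d$. No training representation changes, so both influences vanish. ∎

### A.4 Proofs of the Lower Bounds in Theorems 4.1–4.3

We use the following theorem (Kalyanasundaram and Schnitger, 1992; Razborov, 1992). If two players hold subsets of a universe of size $M$, every public-coin protocol that decides whether the subsets intersect, with error at most $1/3$, communicates $\Omega(M)$ bits.

**Encoding.** Alice holds $\mathcal A\subseteq[q]^C$ and Bob holds $\mathcal B\subseteq[q]^C$. Take the alphabet $[q]\times\{0,1,2\}$, and write $s^{(i)}=((s_1,i),\dots,(s_C,i))$. For each $s\in[q]^C$:

- Alice lists the point $s^{(0)}$ if $s\in\mathcal A$, and $s^{(1)}$ otherwise.
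- Bob lists the box $\{s^{(0)}\}$ if $s\in\mathcal B$, and $\{s^{(2)}\}$ otherwise.

A listed point has $\nu\ge1$ exactly when it comes from $\mathcal A\cap\mathcal B$. In each coordinate, each player uses a symbol at most $q^{C-1}$ times. So $L=2^Cq^{C-1}$ suffices in all three constructions below.

Each construction has $O(q)$ hubs, $d=O(1)$, $\Delta=\Theta(q^{C-1})$, and $\Theta(q^C)$ nodes, edges and training nodes. These counts do not depend on $\mathcal A$ or $\mathcal B$. Given $m$, choose the largest $q$ that fits, and pad to exactly $m$ edges with a disjoint featureless path.

**Simulation.** Bob owns the receivers and the first pool of fillers. Alice owns all other nodes except the hubs, as well as any edges between hubs. Both keep the states of the hubs. Identifiers are fixed in advance, and the global quantities are known to both by Lemma 3.2. So each player can form the required initial states.

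No edge joins a node of Alice to a node of Bob. In each round, the players exchange their partial aggregates at every hub and their partial pooled values, with Alice pooling the hubs. This takes $O(qW)$ bits and lets them update all their states.

The whole simulation takes $O(qKW)$ bits. If its outputs decide intersection after $O(\log q)$ further bits, then

$$KW=\Omega(q^{C-1})=\Omega(m^{1-1/C}).$$

It remains to specify the graphs and the decision rules.

**Theorem 4.1.** Use the arms of Section 3.2. The hypothesis of Proposition 3.3 holds for large $q$. Since $N=\Theta(m)$, $\Delta^C=\Theta(m^{C-1})$ and $1/m\le\beta\le1$, the right side of (4) is at least

$$c\min\{(m\beta)^{-1},\,m^{-C}\beta^{-C-1}\}\ge c\,(m\beta)^{-C}.$$

If Alice sees a marked arm edge, she sends its point to Bob, who checks whether it lies in one of his boxes. They report an intersection only if it does. They never err on disjoint sets. On intersecting sets they succeed with probability at least $2/3$, by Proposition 3.3.

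**Theorem 4.2.** Use the twin graph with $\beta=1$. For each listed point $a$, add featureless nodes $a^\pm$ adjacent to the hubs $u^\pm_{j,a_j}$, $j\in[C]$. Proposition 3.4 applies to their removal, with opposite vectors $\tau$ and $\|\tau\|_1\le r/4$.

If $\nu(a)=0$, both removals have $\iota=\iota^*=0$. Otherwise Lemmas 3.1 and 3.2 show that one of them has

$$\min(\iota,\iota^*)\ge cN^{-1}\Delta^{-2C}=\Omega(m^{1-2C}).$$

Alice reports an intersection if one of these nodes outputs a value above $m^{-2C}$.

**Theorem 4.3, lower bound.** Use the twin graph with $k=1$, $C=2$ and $\beta=1$. For each listed point $a$ and each sign, join $u^\pm_{1,a_1}$ to $u^\pm_{2,a_2}$. Proposition 3.4 applies to the removal of these edges, with $\tau_1=\tau_2$.

The influences vanish if $\nu(a)=0$. Otherwise one of the two edges has $\min(\iota,\iota^*)\ge cN^{-1}\Delta^{-6}=\Omega(m^{-4})$. Alice reports an intersection if one of these edges outputs a value above $m^{-5}$. ∎

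### A.5 Proof of the Upper Bound in Theorem 4.3

Put $\mathbf b=-\mathbf H^{-1}\nabla f(\hat\theta)$. For a training node $v$ define

$$\psi_v(\mathbf z)=\frac1N\big(\varphi(\hat\theta^\top\mathbf z)-y_v/2\big)\,\mathbf b^\top\mathbf z,$$

and put $\psi_v=0$ for other nodes. Since $\nabla F(\hat\theta)=0$, every edge edit, at any depth, has

$$\iota=\sum_v\big(\psi_v(\mathbf z_v')-\psi_v(\mathbf z_v)\big).\tag{8}$$

Let $k=1$ and remove the edge $uv$. Put $\eta_u=((d_u-1)^{-1/2}-d_u^{-1/2})\mathbf x_u$. Then

$$\mathbf z_u'=\frac{\sqrt{d_u}\,\mathbf z_u-\mathbf x_v/\sqrt{d_v}+\eta_u}{\sqrt{d_u-1}},\qquad\mathbf z'_w=\mathbf z_w+\frac{\mathbb 1_{w\sim u}\,\eta_u+\mathbb 1_{w\sim v}\,\eta_v}{\sqrt{d_w}}\quad(w\ne u,v).$$

Let $\chi_w(\eta)=\psi_w(\mathbf z_w+\eta/\sqrt{d_w})-\psi_w(\mathbf z_w)$. Two rounds give every node $u$ its representation and the sum $\sum_{w\sim u}\chi_w(\eta_u)$. The states of $u$ and $v$ then determine (8), apart from the correction

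$$\sum_{w\sim u,\ w\sim v}\big(\chi_w(\eta_u+\eta_v)-\chi_w(\eta_u)-\chi_w(\eta_v)\big).\tag{9}$$

Order the nodes by degree, breaking ties by identifier. A node has at most $\sqrt{2m}$ higher neighbors. Using minimum aggregation, it learns the identifier, feature, degree, label and representation of one of them per round.

Let $v$ be higher than $u$. A common neighbor that is higher than $v$ appears in both lists, so the edge can evaluate its term in (9) directly. A common neighbor $w$ that is lower than $v$ has $v$ in its own list.

To collect the latter terms, use $\sqrt{2m}$ further rounds. In the $i$-th of them, let $v$ be the $i$-th higher neighbor of $u$. The message from $w$ to $u$ is the term of $w$ in (9) if $v$ is in the list of $w$, and zero otherwise. Sum aggregation completes (9).

All magnitudes and Lipschitz constants are polynomial in $m$, so $O(\log m)$-bit fixed-point messages suffice. ∎

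### A.6 Proof of Theorem 5.1

**Upper bound.** We have $\|\hat\theta\|\le\sqrt{2\log2/\lambda}=O(1)$. The vector $(\sqrt{d_v})_v$ is fixed by the nonnegative matrix $\mathbf S$. Hence $\|\mathbf z_v\|\le\sqrt n$ and $\|\mathbf b\|=O(\sqrt n)$. The objective has condition number $O(n)$, so gradient descent computes $\hat\theta$, and then $\mathbf b$, to inverse-polynomial accuracy in time $\tilde O(n^2)$. We also precompute $\mathbf S^t$ and $\mathbf S^t\mathbf X$ for $t\le k$. It remains to evaluate (8) for the edit of every pair $uv$.

*Step 1: the change has low rank.* Let $\mathbf E=\mathbf S'-\mathbf S$, and let $\mathbf\Gamma$ be diagonal with entries $\sqrt{d_w/d_w'}$. Then

$$\mathbf S'=\mathbf\Gamma\big(\mathbf S\pm(d_ud_v)^{-1/2}(\mathbf e_u\mathbf e_v^\top+\mathbf e_v\mathbf e_u^\top)\big)\mathbf\Gamma.$$

The matrix $\mathbf\Gamma$ differs from the identity only at $u$ and $v$. So $\mathbf E=\mathbf U\mathbf M\mathbf U^\top$, where $\mathbf U=[\mathbf e_u,\mathbf e_v,\mathbf S\mathbf e_u,\mathbf S\mathbf e_v]$ and $\mathbf M$ is an explicit $4\times4$ matrix with bounded entries. Expanding $(\mathbf S+\mathbf U\mathbf M\mathbf U^\top)^k\mathbf X$ gives

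$$\mathbf z_w'-\mathbf z_w=\sum_{t=0}^k\big((\mathbf S^t)_{wu}\,\mathbf p_t+(\mathbf S^t)_{wv}\,\mathbf q_t\big).\tag{10}$$

The vectors $\mathbf p_t,\mathbf q_t$ do not depend on $w$. They are polynomially bounded and are obtained from the precomputed tables with $O(1)$ operations per pair.

*Step 2: the change is bounded.* Degrees change by at most a factor of two. Thus $|E_{uv}|=O((d_ud_v)^{-1/2})$, and $|E_{uw}|=O(d_u^{-3/2}d_w^{-1/2})$ for every other $w$ in the closed neighborhood of $u$. The same holds with $u$ and $v$ exchanged.

Let $\mathbf a=(\sqrt{d'_w})_w$. The entries of $|\mathbf E|\mathbf a$ are $O(1)$ at $u$ and $v$, and $O(\mathbb 1_{w\sim u}/d_u+\mathbb 1_{w\sim v}/d_v)$ at any other $w$. Hence $\||\mathbf E|\mathbf a\|_2=O(1)$.

If $\|\mathbf x\|_\infty\le1$, then $|\mathbf S'^t\mathbf x|\le\mathbf a$ entrywise. The identity $\mathbf S'^k-\mathbf S^k=\sum_{t<k}\mathbf S^{k-1-t}\mathbf E\mathbf S'^t$ therefore gives $\|(\mathbf S'^k-\mathbf S^k)\mathbf x\|_2=O(k)$. So the shifts $\mu_w=\hat\theta^\top(\mathbf z_w'-\mathbf z_w)$ all lie in one fixed bounded interval.

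*Step 3: polynomial approximation.* The function $\varphi$ is analytic and bounded by $1/2$ on the strip $|\mathrm{Im}\,t|\le\pi/2$. If a function is analytic and bounded by $M_0$ inside the Bernstein ellipse with parameter $\varrho>1$ of an interval, its Chebyshev interpolant of degree $l$ has error at most $4M_0\varrho^{-l}/(\varrho-1)$ on that interval (Trefethen, 2013, Theorem 8.2).

For each $w$, we may thus replace $\mu\mapsto\varphi(\hat\theta^\top\mathbf z_w+\mu)$ by a polynomial of degree $O(\log n)$ with error $O(n^{-\alpha-2})$. Since $|\mathbf b^\top\mathbf z_w'|=O(n)$, this changes (8) by $O(n^{-\alpha-1})$.

Substitute (10) and expand. The result is a sum of $(\log n)^{O(k)}$ terms of the form

$$\gamma_{uv}\sum_wc_w\,P_{wu}\,Q_{wv}.$$

Here $P_{wu}$ is a monomial in the entries $(\mathbf S^t)_{wu}$, and $Q_{wv}$ is a monomial in the entries $(\mathbf S^t)_{wv}$. The coefficient $c_w$ does not depend on the pair, and $\gamma_{uv}$ is computable in polylogarithmic time.

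One matrix product evaluates such a term for all pairs. All numbers are at most $2^{O(\log^2n)}$ in absolute value, so $O(\log^2n)$ bits of precision suffice. Splitting entries into bits leaves polylogarithmically many zero-one products. The total time is $O(n^{\omega_0+\varepsilon})$.

**Lower bound.** Let $\mathbf P,\mathbf Q$ be $q\times q$ zero-one matrices. Take $C=2$ and $\Sigma_0=[2q]$. For each $i\in[q]$ form the box with sides $\{s:P_{si}=1\}$ and $\{s:Q_{is}=1\}$, padded to size $q$ with symbols above $q$. Then $\nu(s,s')=(\mathbf P\mathbf Q)_{ss'}$ for all $s,s'\in[q]$.

Build the twin graph with $\beta=1$ and $L=4q$, joining $u^+_{1,s}$ to $u^+_{2,s'}$ for all $s,s'\in[q]$. It has $O(q)$ nodes. By Proposition 3.4 and (3), removing that edge has estimated influence $\gamma\cdot(\mathbf P\mathbf Q)_{ss'}$.

The factor $\gamma$ is the same for all pairs and can be computed from $q$ and $k$ by one-dimensional root finding. Lemma 3.1 gives $|\gamma|\ge q^{-O(k)}$. Estimates with error below $|\gamma|/4$ therefore determine $\mathbf P\mathbf Q$ by rounding.

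For insertions, omit the edges between hubs and apply Proposition 3.4 with $\Delta'=\Delta+1$. ∎

### A.7 Proof of Theorem 5.2

Put $\varepsilon=\delta/(4k+4)$. Pad the vectors with zeros and split them into $C$ blocks of $\lceil\varepsilon\log_2M\rceil$ bits, where $C\ge3$ is an odd constant. A block takes $q=\Theta(M^\varepsilon)$ values.

Regard each vector of the first list as a point. For a vector of the second list, let $B_j$ consist of the block values orthogonal to its $j$-th block, padded to size $q$ with spare symbols. A point lies in this box exactly when the two vectors are orthogonal.

Build the graph of Section 3.2 with $L=2^CM$ and $\beta=1/(Nd^{k+1})$. Then

$$d=\Theta(M^\varepsilon),\qquad m=\Theta(M^{1+\varepsilon}),\qquad\Delta\le N=\Theta(M).$$

As $\varepsilon(k+1)\le1/4$, for large $M$ we have $\Delta-1>kd^{k+1}$ and $\lambda\ge m^{-3}$. Also $\beta\Delta\sqrt d\le1$, so the right side of (4) equals $cd\ge1$.

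Run the assumed algorithm up to its time bound. If it marks an arm edge, check that edge's point against all boxes. By Proposition 3.3, this finds an orthogonal pair with probability at least $2/3$ whenever one exists, and it never reports a false one. The total time is $O(M^{(1+\varepsilon)(2-\delta)})+\tilde O(M^{1+\varepsilon})=O(M^{2-\delta/2})$. ∎

## Appendix B: Extensions to Other Models

**Softmax and intercept.** Two-class softmax regression reduces to our objective by taking the difference of its two weight vectors, which halves $\lambda$.

Suppose the model also has a regularized intercept, as in Chen et al. Add a disjoint copy of each hard instance with all features and labels negated. The training and validation losses become even in the intercept. Its trained value, its mixed Hessian entries and the validation derivative in its direction therefore vanish. Formula (6) still holds, with $g$ halved. All our lower bounds, read as statements about $\iota$ alone, persist up to constants. We do not claim this extension for $\iota^*$.

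**Messages without aggregation.** For $k\ge3$, the obstacle persists when each node receives a separate $W$-bit message from each neighbor and edges are marked by their endpoints.

Take $\lambda=1$ in the proof of Theorem 4.1. Attach a new node, a *gate*, to each live hub. Join the roots to the gates instead of the hubs, shorten their tails by one, and pad the gates to degree $\Delta$ from a third pool of fillers. Each contributing walk now has weight $\kappa_{k-3}(p)/(d_{\rm gate}\Delta\sqrt d)$. The proof of Proposition 3.3 applies with each $\tau_j$ smaller by a factor $\Theta(\Delta)$, and it gives the level $\Omega(m^{1-2C})$.

Give Alice the arms, the gates and the third pool, and give Bob everything else. Only $O(q)$ edges join their parts. Finding an influential edge at level $m^{-2C}$ thus still requires $KW=\Omega(m^{1-1/C})$.
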